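# The stability margin of an undirected network with uncertain links in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust stability is considered for networks of stable, strictly proper, single-output, linear time-invariant agents. The links are subject to independent norm-bounded errors, which may be nonlinear and time-varying. The main result is a randomized algorithm that finds the true stability margin, capped at one, to within any $\epsilon>0$, together with multipliers that certify it. For $m$ edges, it takes $m\Theta$ operations on real numbers, or $\Theta$ times the diameter in rounds of communication between neighbours. The factor $\Theta$ is polynomial in $\log m$, $1/\epsilon$, the order of the individual transfer functions, the logarithm of the range of their data, and the reciprocal of the least damping ratio of their poles and zeros. Every edge must be used in both directions. The connected graph is otherwise arbitrary, and stability with ideal links is not assumed. The dependence on $m$ and on the diameter is optimal up to logarithmic factors.

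## I. Introduction

A robustness test for a large network should ideally be scalable, free of conservativeness, and applicable to every interconnection graph. Mariano and Cantoni [1], [2] obtain the first and third properties for networks with uncertain links. They decompose an integral quadratic constraint (IQC) certificate [3] into local conditions. Like those of [4], [5], their conditions are sufficient only. They also take the multipliers as given, and assume that the network with ideal links is stable, which is itself a global property.

Methods that lose nothing relative to a centralized test owe their efficiency to special structure. Chordal decomposition [6], [7] works with dense blocks of order at least the treewidth. For $n$ agents, this grows like $\sqrt n$ on a square grid, and like $n$ on an expander. The scalable exact tests in [8], [9] require positivity.

It is shown here that all three properties can be obtained together for norm-bounded link uncertainty in the model of [1]. The agents are taken to be time-invariant and strictly proper, to use each incoming link, and to have poles and zeros with damping ratio at least $\zeta$; see Assumption 1. For fixed accuracy, order, damping, and data range, the true margin is then computable with $m\log^{O(1)}m$ operations on every connected graph with $m$ edges. Stability with ideal links is certified in the process. No earlier method with such a guarantee is known to the author.

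The margin is determined by a diagonally scaled $\mathcal H_\infty$ norm [10], [11]. The closest fast algorithms concern a single constant matrix, which is either scaled on one side or symmetrically to reduce its condition number [12], or balanced in an entrywise norm [13]. In the present problem, the matrix is a dense closed-loop response, one scaling must serve all frequencies, and both the unscaled gain and the spread of the required scalings can be exponential in $n$. Three observations overcome this.

1. The closed-loop response obeys a Riccati equation as the multipliers change. It involves only differences between neighbouring multipliers, and no agent gains or vertex degrees.
2. Because edges are used in both directions, these differences are of logarithmic size for every valid certificate.
3. A certificate can be continued inward from $s=\infty$ through the right half-plane. Every linear system met along the way is well conditioned.

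The remaining tools are borrowed. Convexity in logarithmic scalings goes back to [14], and the use of structured coprime factors follows [1]. The multiscale matrix in Lemma 1 is a version of the oblivious routing of [15], built from the random clusterings of [16], [17], and used as a preconditioner in the spirit of [18]. Also used are Frank–Wolfe steps with inexact gradients [19], random sketches of matrix functions [20], and the power method with a random start [21]. The continuation resembles the discount homotopy of [22].

Section II collects preliminaries, and Section III sets out the model. The estimates behind the three observations are established in Section IV. Section V contains link-wise conditions, the algorithm, and the main theorem. Section VI concludes.

## II. Preliminaries

### A. Basic notation

The closed right half-plane is $\mathbb C_+$. A prime denotes the transpose, and a star the conjugate transpose. For vectors, $\|\cdot\|$ is the Euclidean norm, and $|\cdot|_1$, $|\cdot|_\infty$ are the sum and maximum norms. For matrices, $\|\cdot\|$ is the spectral norm, and $\|\cdot\|_{(r)}$ is the Schatten norm, i.e., the $\ell^r$ norm of the singular values. Given a vector $a$, the symbols $a$ and $e^a$ also denote the corresponding diagonal matrices.

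### B. Signals and systems

The space of square integrable signals on $[0,\infty)$ is $\mathbf L_2$, with norm $\|\cdot\|_2$. Its extension is $\mathbf L_{2e}$, and $\pi_t$ is truncation to $[0,t)$. A causal map $\Delta$ on $\mathbf L_{2e}$ has *gain at most* $\delta$ if $\|\pi_t\Delta(v)\|_2\le\delta\|\pi_tv\|_2$ for all $v$ and $t$. Let $\boldsymbol\Delta_\delta$ be the set of direct sums of such scalar maps. The $\mathcal H_\infty$ norm is $\|\cdot\|_\infty$.

The following is the classical exactness of the scaled small-gain condition [10], [11]. A proof of this form is included in the Appendix.

**Theorem 1.** *Let $G$ be a stable, strictly proper, square, real-rational transfer matrix, and let $\gamma^\star:=\inf_x\|e^xGe^{-x}\|_\infty$, over real vectors $x$. If $\delta\gamma^\star<1$, then there exists $c$ such that $\|\pi_tu\|_2\le c\|\pi_td\|_2$ for all $t$, all $\Delta\in\boldsymbol\Delta_\delta$, and all $\mathbf L_{2e}$ solutions of $u=\Delta(Gu)+d$. If $\delta\gamma^\star>1$, then no such $c$ exists.*

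### C. Graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple undirected graph with $n\ge2$ vertices and $m$ edges. Each edge $\{i,j\}$ gives two *links*, $(i,j)$ and $(j,i)$, each the reverse of the other. The set of links is $\mathcal L$. Link $k=(i,j)$ has sender $k^-:=i$ and receiver $k^+:=j$. For $x\in\mathbb R^{\mathcal V\cup\mathcal L}$, define the local differences

$$a(x)_k:=x_{k^+}-x_k,\qquad b(x)_k:=x_k-x_{k^-},\qquad \partial x:=(a(x),b(x)).\tag{1}$$

A computation is said to have *cost* $\Theta$ if it can be carried out in each of the following ways.

- Sequentially, with at most $m\Theta$ operations. Exact arithmetic, comparison, evaluation of an elementary function, and drawing a uniform random number each count as one operation.
- By the vertices, in at most $\operatorname{diam}(\mathcal G)\,\Theta$ synchronous rounds. In a round, each link carries $O(1)$ numbers. A vertex initially knows its label, the data of its own links, and scalar parameters such as $n$, $m$, and $\operatorname{diam}(\mathcal G)$.

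The next result parametrizes slowly varying vectors by a cube.

**Lemma 1.** *Given $\theta\in(0,1/2]$, there exist a number $A\ge1$ with $A=O(\log^4(n/\theta))$, and a randomized construction that aborts with probability at most $\theta$, and otherwise yields a matrix $\Psi$ such that:*

*i) $|\partial\Psi c|_\infty\le A|c|_\infty$ for all $c$;*

*ii) every $x$ with $|\partial x|_\infty\le1$ differs by a constant vector from some $\Psi c$ with $|c|_\infty\le1$.*

*The construction, and each multiplication by $\Psi$ or $\Psi'$, has cost polynomial in $\log(m/\theta)$.*

*Proof.* See Appendix. ∎

## III. Networked system model

An agent is placed at each vertex. Agent $i$ receives a signal $z_k$ on each incoming link, and sends its output $y_i$ on all outgoing links:

$$y_i=\sum_{k:\,k^+=i}h_kz_k,\qquad z_k=y_{k^-}+\Delta_k(w_ky_{k^-})+d_k.\tag{2}$$

Here $h_k$ is a component of the agent dynamics, $w_k$ is an uncertainty weight, $d_k$ is a disturbance, and $\Delta=\bigoplus_k\Delta_k\in\boldsymbol\Delta_\delta$. This is the model of [1] with link dynamics $1+\Delta_k\circ w_k$. Indexing signals by links absorbs the routing permutation used there.

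**Assumption 1.** There are known $\nu\in\mathbb N$, $\Lambda\ge1$, and $\zeta\in(0,1]$ for which the following hold. Each $h_k$ and $w_k$ is a stable real-rational function with at most $\nu$ poles. It is given in factored form, as a constant $c$ times a ratio of monic polynomials. This constant, and every pole or zero $\alpha$, satisfy

$$\Lambda^{-1}\le|c|\le\Lambda,\qquad \Lambda^{-1}\le|\alpha|\le\Lambda,\qquad|\operatorname{Re}\alpha|\ge\zeta|\alpha|.$$

Each $h_k$ is strictly proper. Each $w_k$ is proper, with $|w_k(s)|\ge1$ on $\mathbb C_+$.

Assumption 1 stands throughout. It implies that no $h_k$ is zero, and it allows right half-plane zeros. The choice $w_k=1$ gives uniform relative link errors.

The network is *$\delta$-robustly stable* if there exists $c$ such that $\|\pi_tz\|_2\le c\|\pi_td\|_2$ for all $t$, all $\Delta\in\boldsymbol\Delta_\delta$, and all $\mathbf L_{2e}$ solutions of (2). The *margin* $\delta^\star$ is the supremum of such $\delta$, and is zero if there is none.

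Let $W:=\operatorname{diag}(w_k)$. Let $H$ be the $n\times2m$ matrix with non-zero entries $H_{k^+,k}=h_k$, and $T$ the $2m\times n$ matrix with non-zero entries $T_{k,k^-}=1$. With $u:=(I-TH)z$, the model becomes

$$u=\Delta(Gu)+d,\qquad G:=WTH(I-TH)^{-1}.$$

The ideal network, with $\Delta=0$, is stable exactly when $\det(I-TH)$ has no zero in $\mathbb C_+$. If it is unstable, then $\delta^\star=0$. If it is stable, then each of $u$ and $z$ is a stable function of the other, and Theorem 1 gives

$$1/\delta^\star=\inf_x\|G_x\|_\infty.\tag{3}$$

Here and below, $Y_x:=e^{x_{\mathcal L}}Ye^{-x_{\mathcal L}}$, where $x_{\mathcal L}$ comprises the link coordinates of $x\in\mathbb R^{\mathcal V\cup\mathcal L}$. The vertex coordinates are auxiliary. The inequality $\delta\|G_x\|_\infty<1$ is the centralized IQC certificate in which the gain bound for link $k$ has multiplier $e^{2x_k}$.

**Remark 1.** Take a path with $n\ge3$, $w_k=1$, $h_{(i,i+1)}=2/(s+1)$, and $h_{(i+1,i)}=0.02/(s+1)$. The choice $x_k=-k^-\log10$ gives $\|(TH)_x\|_\infty\le0.4$, so $\delta^\star\ge3/2$. However, $G(0)$ is the sum of the positive powers of the non-negative matrix $TH(0)$. Its entry from link $(1,2)$ to link $(n-1,n)$ is therefore at least $2^{n-2}$. Every certificate for $\delta=1$ thus has exponentially spread multipliers, although $\nu$, $\Lambda$, and $\zeta$ are constants.

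It is convenient to move the right half-plane zeros from the agents into the links. Factor $h_k=h_k^{\rm o}U_k$, where $U_k$ is the product of $(s-\alpha)/(s+\bar\alpha)$ over the right half-plane zeros $\alpha$ of $h_k$. Write $H=H^{\rm o}U$ accordingly, with $U$ diagonal, and define

$$S:=WTH^{\rm o},\qquad B:=UW^{-1},\qquad K:=S(I-BS)^{-1}.\tag{4}$$

Then $B$ is diagonal, $\|B\|\le1$ on $\mathbb C_+$, and $K_x=S_x(I-BS_x)^{-1}$. By convention, $\|K_x(s)\|=\infty$ where $I-BS$ is singular.

**Lemma 2.** *For every $x$, the quantity $\sup_{s\in\mathbb C_+}\|K_x(s)\|$ equals $\|G_x\|_\infty$ if the ideal network is stable, and is infinite otherwise.*

*Proof.* Since $BS=UTH^{\rm o}$, it follows that $\det(I-BS)=\det(I-HT)=\det(I-TH)$, and

$$K=WT(I-HT)^{-1}H^{\rm o},\qquad G=KU.\tag{5}$$

The determinant identity settles the unstable case. In the stable case, $K_x$ is bounded and analytic on $\mathbb C_+$. On the imaginary axis, $U$ is diagonal and unitary, so $\|K_x\|=\|G_x\|$ there. The maximum modulus principle completes the proof. ∎

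The entry $S_{kl}$ vanishes unless $k^-=l^+$, in which case $x_k-x_l=b(x)_k+a(x)_l$. Therefore,

$$S_x=e^{b(x)}Se^{a(x)}.\tag{6}$$

At any fixed $s$, define the normalized factors

$$Q:=(I+S_x^*S_x)^{-1/2},\qquad N:=S_xQ,\qquad M:=Q-BN.\tag{7}$$

They satisfy $N^*N+Q^*Q=I$, and hence $\|M\|^2\le2$. The matrix $M$ is invertible exactly when $I-BS$ is, and then

$$NM^{-1}=K_x,\qquad QM^{-1}=I+BK_x.\tag{8}$$

**Remark 2.** These factors are local. Indeed, $S_x=\sum_iv_iu_i^*$, where $v_i$ is supported on the links leaving agent $i$, and $u_i$ on the links entering it. Consequently,

$$Q=I+\sum_i\Big((1+\|u_i\|^2\|v_i\|^2)^{-1/2}-1\Big)\frac{u_iu_i^*}{\|u_i\|^2}.$$

Once the transfer functions have been evaluated at $s$, multiplication by $N$, $M$, or their adjoints takes $O(m)$ operations, or $O(1)$ rounds, whatever the vertex degrees.

## IV. Robust stability analysis

Fix $\delta,\epsilon\in(0,1]$ and $\theta\in(0,1/2]$. With $A$ as in Lemma 1, set

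$$\gamma:=\frac1\delta,\qquad\eta:=\frac\epsilon{12},\qquad\tau:=\frac{\zeta\eta}{56\nu\gamma},$$

$$s_0:=8m\,9^\nu\Lambda^2,\qquad R:=3\log\big(2\gamma\Lambda(3s_0)^\nu\big),\qquad D:=AR.$$

For $|s|\ge2\Lambda$, each linear factor of $h_k$, $h_k^{\rm o}$, and $w_k$ has modulus between $|s|/2$ and $3|s|/2$. Thus $|h_k|,|h_k^{\rm o}|\le3^\nu\Lambda/|s|$ and $|w_k|\le3^\nu\Lambda$. Bounding the norm of a matrix by its order times its largest entry gives the first two of the estimates

$$\|S(s)\|,\ \|H(s)T\|\le\frac{s_0}{4|s|}\quad(|s|\ge s_0),\qquad |h_k^{\rm o}(s_0)|\ge\frac1{\Lambda(3s_0)^\nu}.\tag{9}$$

The third follows from the same bounds on the linear factors.

Remark 1 shows that certificates may vary greatly across the network. They cannot vary greatly between adjacent links.

**Lemma 3.** *If $\|K_x\|\le\gamma$ on $\mathbb C_+$, then the vertex coordinates of $x$ can be chosen so that $|\partial x|_\infty\le R$.*

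*Proof.* By (9), each diagonal entry of $(I-H(s_0)T)^{-1}$ is within $1/3$ of one. If $k^-=l^+=i$, then (5) and (9) give

$$|K_{kl}(s_0)|=\big|w_k\,[(I-HT)^{-1}]_{ii}\,h_l^{\rm o}\big|(s_0)\ge\frac1{2\Lambda(3s_0)^\nu}.$$

Since $e^{x_k-x_l}|K_{kl}(s_0)|\le\gamma$, it follows that $x_k-x_l\le R/3$ whenever $k^-=l^+$. In particular, the coordinates of a link and its reverse differ by at most $R/3$.

Now let $k$ and $l$ be any two links incident with $i$. After reversing either or both if necessary, $k$ leaves $i$ and $l$ enters $i$. Hence $x_k-x_l\le R$ for the original pair. It suffices to set $x_i$ equal to the coordinate of any one link incident with $i$. ∎

The next estimate covers both a change of multipliers and a change of frequency. It does not involve the size of $S$.

**Lemma 4.** *Suppose $K=S(I-BS)^{-1}$ satisfies $\|K\|\le\gamma$. Let $\tilde S=e^bSe^a$, with complex diagonal $a$ and $b$, and let $\|\tilde B\|\le1$. If $\|a\|$, $\|b\|$, and $\|\tilde B-B\|$ are at most $t\le1/(20\gamma)$, then $I-\tilde B\tilde S$ is invertible, and*

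$$\|\tilde S(I-\tilde B\tilde S)^{-1}\|\le e^{7\gamma t}\|K\|.$$

*Proof.* Let $Y:=e^a\tilde Be^b-B$. Then $\|Y\|\le e^{2t}-1+t\le4t$, so $\|YK\|\le4\gamma t\le1/5$. Direct calculation gives

$$I-\tilde B\tilde S=e^{-a}(I-YK)(I-BS)e^a,\qquad \tilde S(I-\tilde B\tilde S)^{-1}=e^bK(I-YK)^{-1}e^a.$$

Finally, $e^{2t}/(1-4\gamma t)\le e^{2t+5\gamma t}\le e^{7\gamma t}$, since $\gamma\ge1$. ∎

The half-plane can now be replaced by a finite mesh. Let $\varrho_r:=s_0e^{2D-r\tau/2}$ for $r=0,\dots,r_*$, where $r_*$ is the first index with $\varrho_{r_*}\le\tau/(2\Lambda)$. Fix $\lceil\pi/\tau\rceil+1$ equally spaced angles in $[-\pi/2,\pi/2]$, including the endpoints. Let $\Omega_r$ comprise the points with these arguments and with moduli $\varrho_0,\dots,\varrho_r$. Set $\Omega:=\Omega_{r_*}$, so that

$$|\Omega|=O\big(\tau^{-2}(D+\log(s_0\Lambda/\tau))\big).\tag{10}$$

**Lemma 5.** *Let $|\partial x|_\infty\le D$ and $1/3\le\tilde\gamma\le\gamma$.*

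*i) $\|K_x(s)\|\le1/3$ for all $s\in\mathbb C_+$ with $|s|\ge\varrho_0$.*

*ii) If $\|K_x\|\le\tilde\gamma$ on $\Omega_{r-1}$, then $\|K_x\|\le e^\eta\tilde\gamma$ on $\Omega_r$.*

*iii) If $\|K_x\|\le\tilde\gamma$ on $\Omega$, then $\|K_x\|\le e^\eta\tilde\gamma$ on $\mathbb C_+$.*

*Proof.* For $|s|\ge\varrho_0$, (6) and (9) give $\|S_x\|\le1/4$, which proves i).

Let $\mu(s):=\max\{|s|,1/\Lambda\}$. Every pole or zero $\alpha$ of $h_k^{\rm o}$ or $w_k$ satisfies $\operatorname{Re}\alpha\le-\zeta|\alpha|$. It makes an angle of at least $\arcsin\zeta$ with each non-zero $s\in\mathbb C_+$. Hence $|s-\alpha|\ge\zeta\max\{|s|,|\alpha|\}\ge\zeta\mu(s)$ on $\mathbb C_+$. The logarithmic derivatives of $h_k^{\rm o}$ and $w_k$ are therefore bounded by $2\nu/(\zeta\mu)$.

Each factor $(s-\alpha)/(s+\bar\alpha)$ of $U_k$ has modulus at most one. Its derivative has modulus $2\operatorname{Re}\alpha/|s+\bar\alpha|^2\le2/(\zeta\mu)$. Since $|w_k|\ge1$, it follows that $\|dB/ds\|\le4\nu/(\zeta\mu)$.

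Call $\tilde s\in\mathbb C_+$ *close to* $s\in\mathbb C_+$ if $|\tilde s-s|\le\tau\mu(s)$. On the segment between them, $\mu\ge\mu(s)/2$. Integrating the derivative bounds shows that Lemma 4 applies with $t=8\nu\tau/\zeta=\eta/(7\gamma)$. Thus $\|K_x(s)\|\le\tilde\gamma$ implies $\|K_x(\tilde s)\|\le e^\eta\tilde\gamma$.

Every point of $\mathbb C_+$ with modulus in $[\varrho_r,\varrho_{r-1}]$ is close to a mesh point of modulus $\varrho_{r-1}$. This proves ii). Every point with modulus below $\varrho_{r_*}$ is within $\tau/\Lambda$ of a mesh point, and so is close to it. Together with i), this proves iii). ∎

In the next two lemmas, $r$ is fixed. The symbols $K_x$, $S_x$, $B$, $N$, $M$, and $Q$ denote the direct sums of their values over $s\in\Omega_r$, with coordinates indexed by pairs $(k,s)$. Let $q:=2m|\Omega|$, and let $p$ be the least even integer with $p\ge(\log q)/(2\eta)$. When $\|K_x\|<\infty$, define

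$$Z(x):=\operatorname{tr}(K_x^*K_x)^p,\qquad f(x):=\frac{\log Z(x)}{2p}=\log\|K_x\|_{(2p)}.$$

There are at most $q$ singular values, so

$$\log\|K_x\|\le f(x)\le\log\|K_x\|+\eta.\tag{11}$$

Writing $K=K_x$, define $g(x)=(g^a,g^b)\in\mathbb R^{\mathcal L}\times\mathbb R^{\mathcal L}$ by

$$g^a_k:=\sum_{s\in\Omega_r}\operatorname{Re}\big[(I+BK)(K^*K)^p\big]_{(k,s),(k,s)},\qquad g^b_k:=\sum_{s\in\Omega_r}\operatorname{Re}\big[(I+KB)^*(KK^*)^p\big]_{(k,s),(k,s)}.\tag{12}$$

**Lemma 6.** *Suppose $\|K_x\|\le\gamma$. Then $f$ is finite and convex on $\mathbb R^{\mathcal V\cup\mathcal L}$, and its derivative at $x$ in direction $\chi$ is $\langle g(x),\partial\chi\rangle/Z(x)$. If $|\partial\chi|_\infty\le1/(20\gamma)$, then*

$$f(x+\chi)\le f(x)+\frac{\langle g(x),\partial\chi\rangle}{Z(x)}+80p\gamma^2|\partial\chi|_\infty^2.\tag{13}$$

*Proof.* Invertibility of $I-BS_x$ does not depend on $x$, and $K_x\neq0$, so $f$ is finite and smooth. The map $t\mapsto K_{x+t\chi}$ extends to an entire function whose Schatten norms depend only on $\operatorname{Re}t$. Convexity follows from the three-lines theorem.

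For real $t$, write $K=K_{x+t\chi}$, $S=S_{x+t\chi}$, and $(a,b)=\partial\chi$. By (6), $\dot S=bS+Sa$. Differentiating $K=S(I-BS)^{-1}$ gives $\dot K=(I+KB)\dot S(I+BK)$. Since $(I+KB)S=S(I+BK)=K$, this is the Riccati equation

$$\dot K=(I+KB)bK+Ka(I+BK)=bK+Ka+KB(a+b)K.\tag{14}$$

Substitute the first form in $\dot Z=2p\operatorname{Re}\operatorname{tr}[(K^*K)^{p-1}K^*\dot K]$. Cyclicity of the trace gives $\dot Z=2p\langle g,\partial\chi\rangle$, which is the stated derivative.

Let $\sigma:=|\partial\chi|_\infty\le1/(20\gamma)$. By Lemma 4, $\|K\|\le\Gamma:=2\gamma$ for $t\in[0,1]$. The second form in (14), and its derivative, give

$$\|\dot K\|_{(2p)}\le4\Gamma\sigma\|K\|_{(2p)},\qquad\|\ddot K\|_{(2p)}\le6\Gamma\sigma\|\dot K\|_{(2p)}\le24\Gamma^2\sigma^2\|K\|_{(2p)}.$$

The expansion of $\ddot Z$ has $2p$ terms with one second derivative, and $2p(2p-1)$ terms with two first derivatives. By Hölder's inequality for Schatten norms,

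$$\ddot f\le\frac{\ddot Z}{2pZ}\le\big(24+16(2p-1)\big)\Gamma^2\sigma^2\le160p\gamma^2\sigma^2.$$

Taylor's theorem yields (13). ∎

Only $\partial\chi$ appears in (13). A single step may therefore change the ratio of distant multipliers by an exponentially large factor. It remains to evaluate $g$ without forming $K_x$.

**Lemma 7.** *Given $\kappa,\theta_1\in(0,1)$, there is a randomized procedure, defined for every $x$, that returns a vector $\hat g$ at cost polynomial in $\nu$, $|\Omega|$, $p$, $\gamma$, $1/\kappa$, and $\log(q/\theta_1)$. If $\|K_x\|\le\gamma$, then*

$$|\hat g-g(x)|_1\le\kappa Z(x)\tag{15}$$

*with probability at least $1-\theta_1$.*

*Proof.* Let $\iota:=\kappa/(20p\gamma)$, $J:=\lceil10\gamma^2\log(1/\iota)\rceil$, and

$$F:=I-\tfrac12MM^*,\qquad\tilde K:=\tfrac12NM^*\sum_{j=0}^{J-1}F^j.$$

By Remark 2, multiplication by $\tilde K$ or $\tilde K^*$ has cost $O(J|\Omega|)$.

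Suppose $K=K_x$ has norm at most $\gamma$. By (8) and the normalization, $\|M^{-1}\|^2\le\gamma^2+(1+\gamma)^2\le5\gamma^2$. Hence $0\preceq F\preceq(1-1/(10\gamma^2))I$. Since $\tilde K=K(I-F^J)$, the inequalities $\|\tilde K\|\le\|K\|$ and $\|\tilde K-K\|\le\iota\|K\|$ hold in the spectral norm and in every Schatten norm.

By telescoping and Hölder's inequality, replacing $K$ with $\tilde K$ changes each matrix in (12) by at most $\iota\gamma Z+4p\gamma\iota Z\le\kappa Z/4$ in trace norm. The trace norm bounds the sum of the moduli of the diagonal entries. The resulting change in $g$ is thus at most $\kappa Z/2$ in the sum norm.

After this replacement, the first matrix in (12) is $PV^*$, where $V:=(\tilde K^*\tilde K)^{p/2}$ and $P:=(I+B\tilde K)V$. The second has the same form, with $V:=(\tilde K\tilde K^*)^{p/2}$ and $P:=(I+\tilde KB)^*V$. In both cases, $\|P\|_{(2)}\|V\|_{(2)}\le2\gamma Z$.

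Estimate $\operatorname{Re}(PV^*)_{jj}$ by averaging $\operatorname{Re}\big[(P\xi)_j\overline{(V\xi)_j}\big]$ over independent standard complex Gaussian vectors $\xi$. For unit row vectors $u$ and $v$,

$$4\operatorname{Re}\big[(u\xi)\overline{(v\xi)}\big]=|(u+v)\xi|^2-|(u-v)\xi|^2.$$

The two squares are exponential random variables whose means sum to four. Let $\sigma:=\kappa/(8\gamma)$. By the Chernoff bound, $O(\sigma^{-2}\log(q/\theta_1))$ samples put all the relevant averages within a factor $1\pm\sigma$ of their means, with probability at least $1-\theta_1$. The error in entry $j$ is then at most $\sigma$ times the product of the norms of row $j$ of $P$ and row $j$ of $V$. By the Cauchy–Schwarz inequality, the errors for both matrices total at most $4\gamma\sigma Z=\kappa Z/2$. Summing the estimates over $s$ gives $\hat g$. Each sample takes $O(p)$ multiplications by $\tilde K$ or $\tilde K^*$. ∎

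## V. Main result: Decentralized computation of the margin

First, given multipliers are checked by scalar conditions at the links. Let $\gamma_1:=e^{-3\eta}\gamma$, which lies in $[1/2,\gamma]$. With direct sums taken over $\Omega$, define

$$E:=I-\tfrac12\big(M^*M-\gamma_1^{-2}N^*N\big),\qquad J_*:=\big\lceil40\gamma^2\eta^{-1}\log(q^2/\theta)\big\rceil.$$

Let $\xi\in\mathbb R^q$ have independent entries, uniform on $[-1,1]$. The conditions for link $k$ are

$$|a(x)_k|\le D,\qquad|b(x)_k|\le D,\qquad\max_{s\in\Omega}\big|(E^{J_*}\xi)_{(k,s)}\big|\le\sqrt q.\tag{16}$$

By Remark 2, they involve only data within distance $O(J_*)$ of the link, and are evaluated in $O(J_*|\Omega|)$ rounds.

**Proposition 1.** *Fix $x$.*

*i) If $|\partial x|_\infty\le D$ and $\|K_x\|\le\gamma_1$ on $\Omega$, then (16) holds for every link and every $\xi$.*

*ii) If (16) holds simultaneously for all links with probability greater than $\theta$, then*

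$$\text{the ideal network is stable and }\ \delta\|G_x\|_\infty<1.\tag{17}$$

*Proof.* Since $\|M\|^2\le2$, the matrix $E$ is positive semi-definite. In case i), $N=K_xM$ gives $N^*N\preceq\gamma_1^2M^*M$. Thus $\|E\|\le1$ and $\|E^{J_*}\xi\|\le\sqrt q$.

For ii), suppose that (17) fails, and assume $|\partial x|_\infty\le D$, since otherwise (16) fails surely. Then $\|K_x\|>e^\eta\gamma_1$ at some point of $\Omega$. Indeed, Lemma 5 iii) would otherwise give $\|K_x\|\le e^{-\eta}\gamma$ on $\mathbb C_+$, and Lemma 2 would give (17). Hence there is a unit vector $v$ with

$$\|Mv\|\le e^{-\eta}\gamma_1^{-1}\|Nv\|.$$

If $M$ is singular, a null vector serves. Since $Q=M+BN$, it follows that $\|Qv\|\le3\|Nv\|$, and so $\|Nv\|^2\ge1/10$. Therefore,

$$\|E\|\ge v^*Ev\ge1+\frac{1-e^{-2\eta}}{20\gamma_1^2}\ge1+\frac\eta{20\gamma^2},\qquad\|E\|^{J_*}\ge\frac{q^2}\theta.$$

Let $v_0$ be a unit eigenvector for the largest eigenvalue of $E$. One of its entries has modulus at least $q^{-1/2}$. Conditioning on the other entries of $\xi$ shows that $|v_0^*\xi|\le\theta q^{-1/2}$ has probability at most $\theta$. Outside that event,

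$$|E^{J_*}\xi|_\infty\ge q^{-1/2}\|E\|^{J_*}|v_0^*\xi|\ge q>\sqrt q,$$

so (16) fails at some link. ∎

The multipliers are found as follows, with

$$\lambda:=\frac\eta{640p\gamma^2D^2},\qquad\kappa:=\frac\eta{4D},\qquad\theta_1:=\frac\theta{r_*\lceil2/\lambda\rceil}.$$

**Algorithm 1.**

1. Construct $\Psi$ as in Lemma 1, and reject if the construction aborts. Set $x:=0$.
2. For $r=1,\dots,r_*$, repeat the following $\lceil2/\lambda\rceil$ times. Compute $\hat g$ as in Lemma 7 on the mesh $\Omega_r$, and update
$$\hat x:=-R\,\Psi\operatorname{sign}(\Psi'\partial'\hat g),\qquad x\leftarrow x+\lambda(\hat x-x).\tag{18}$$
3. Draw a fresh $\xi$. Return $x$ if (16) holds at every link, and reject otherwise.

**Theorem 2.** *Under Assumption 1, for every connected graph $\mathcal G$, all $\delta,\epsilon\in(0,1]$, and $\theta\in(0,1/2]$, Algorithm 1 has the following properties.*

*i) The probability that it returns an $x$ violating (17) is at most $\theta$. Any $x$ satisfying (17) certifies $\delta$-robust stability.*

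*ii) If $\delta^\star>(1+\epsilon)\delta$, then it returns an $x$ satisfying (17) with probability at least $1-2\theta$.*

*iii) It takes at most $m\Theta$ operations, and can be run by the agents in at most $\operatorname{diam}(\mathcal G)\,\Theta$ rounds, where $\Theta$ is a fixed polynomial in*

$$\log m,\quad\log\Lambda,\quad\nu,\quad1/\zeta,\quad1/\delta,\quad1/\epsilon,\quad\log(1/\theta).$$

*Proof.* Part i) follows from Proposition 1 ii), conditioned on the result of step 2, and from Theorem 1.

For iii), the quantities $R$, $D$, $1/\tau$, $|\Omega|$, $r_*$, $p$, $1/\lambda$, $1/\kappa$, and $J_*$ are all polynomially bounded in the listed parameters; see (10). The numbers of steps are fixed in advance. The bound follows from Lemmas 1 and 7 and Remark 2. Collecting the final verdict takes $O(\operatorname{diam}(\mathcal G))$ further rounds.

For ii), suppose that step 1 does not abort, and let

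$$\mathcal X:=\{R\Psi c:|c|_\infty\le1\}.$$

This convex set contains all the iterates, and $|\partial x|_\infty\le D$ on it. Since $1+\epsilon\ge e^{\epsilon/2}=e^{6\eta}$, (3) and Lemma 2 provide $x^\star$ with $\|K_{x^\star}\|\le e^{-6\eta}\gamma$ on $\mathbb C_+$. Neither changing the vertex coordinates nor adding a constant affects $K_{x^\star}$. By Lemma 3 and Lemma 1 ii), it may therefore be assumed that $x^\star\in\mathcal X$. On every mesh $\Omega_r$, (11) gives

$$f(x^\star)\le\log\gamma-5\eta.\tag{19}$$

Except with probability $\theta$, (15) holds at every call of Lemma 7 for which $\|K_x\|\le\gamma$ on the current mesh. Assume this. It is shown by induction that $\|K_x\|\le\gamma_1$ on $\Omega_r$ at the end of stage $r$. For $r=0$, this is Lemma 5 i).

At the start of stage $r\ge1$, Lemma 5 ii) gives $\|K_x\|\le e^{-2\eta}\gamma$ on $\Omega_r$. With $f$ defined on $\Omega_r$, put

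$$\varphi(x):=f(x)-\log\gamma+4\eta.$$

By (11), $\varphi\le3\eta$ initially. Consider any iterate with $\varphi(x)\le3\eta$. Then $\|K_x\|\le\gamma$ by (11), so Lemma 6 and (15) apply. The point $\hat x$ in (18) minimizes $\langle\hat g,\partial\,\cdot\,\rangle$ over $\mathcal X$. Hence

$$\langle g,\partial(\hat x-x^\star)\rangle\le\langle g-\hat g,\partial(\hat x-x^\star)\rangle\le2D\kappa Z=\eta Z/2.$$

Convexity gives $\langle g,\partial(x^\star-x)\rangle/Z\le f(x^\star)-f(x)$. The step $\chi=\lambda(\hat x-x)$ satisfies $|\partial\chi|_\infty\le2D\lambda\le1/(20\gamma)$. By (13),

$$f(x+\chi)\le f(x)+\lambda\big(f(x^\star)-f(x)+\eta/2\big)+320p\gamma^2D^2\lambda^2.$$

The last term equals $\lambda\eta/2$. With (19), this gives

$$\varphi(x+\chi)\le(1-\lambda)\varphi(x).$$

Thus $\varphi\le3\eta$ throughout the stage, and $\varphi\le3\eta e^{-2}\le\eta$ at its end. By (11), $\|K_x\|\le e^{-3\eta}\gamma=\gamma_1$ on $\Omega_r$, which completes the induction.

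The final $x$ passes step 3 by Proposition 1 i). It satisfies (17) by Lemma 5 iii) and Lemma 2. The two excluded events have total probability at most $2\theta$. ∎

**Corollary 1.** *Under Assumption 1, given $\epsilon\in(0,1]$ and $\theta\in(0,1/2]$, a number $\hat\delta$ can be computed such that, with probability at least $1-\theta$,*

$$\min\{\delta^\star,1\}-\epsilon\le\hat\delta\le\delta^\star,$$

*together with certifying multipliers if $\hat\delta>0$. The cost is polynomial in $\log m$, $\log\Lambda$, $\nu$, $1/\zeta$, $1/\epsilon$, and $\log(1/\theta)$.*

*Proof.* Let $j_0:=\lceil3/\epsilon\rceil$. Run Algorithm 1 for each $\delta\in\{1/j_0,2/j_0,\dots,1\}$, with tolerance $1/j_0$ and probability parameter $\theta/(3j_0)$. Let $\hat\delta$ be the largest value accepted, or zero if there is none. With probability at least $1-\theta$, all the runs behave as in Theorem 2 i) and ii). Then $\hat\delta\le\delta^\star$.

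Put $\bar\delta:=\min\{\delta^\star,1\}$. If $\bar\delta\le3/j_0$, the lower bound is trivial. Otherwise, some tested $\delta$ lies in $[\bar\delta-3/j_0,\bar\delta-2/j_0]$. It satisfies $(1+1/j_0)\delta<\delta^\star$, and is accepted. ∎

**Remark 3.** The factors $m$ and $\operatorname{diam}(\mathcal G)$ are unavoidable on every graph. With $w_k=1$ and $h_k=1/(8m(s+1))$, the bound $\|S\|_\infty\le1/4$ gives $\delta^\star\ge3$. Now replace the two transfer functions on any one edge by $4/(s+1)$. The symmetric matrix $(s+1)HT$ then has an eigenvalue of at least four, so the ideal network is unstable. Distinguishing these cases with bounded error requires reading a constant fraction of the edges. For all agents to learn the answer, it also requires a number of rounds proportional to the diameter.

**Remark 4.** The restriction $\delta\le1$ in Theorem 2 is a normalization. A level $\delta>1$ is tested by multiplying every weight by $\delta$, replacing $\Lambda$ with $\delta\Lambda$, and testing level one.

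## VI. Conclusions

Under Assumption 1, the true margin against nonlinear time-varying link errors can be approximated and certified with work nearly linear in the number of links. No bound on treewidth or degree is needed, nor any positivity, symmetry of the gains, or prior knowledge of nominal stability.

This is a complexity result. The polynomial $\Theta$ has high degree, and rounding errors have not been analysed. Reducing that degree is the main step towards practical use. The argument does not cover general directed networks, poles or zeros on the imaginary axis, or the possibly larger margin against time-invariant link errors. Whether the dependence on $1/\zeta$ can be made logarithmic is also left open.

## Appendix

***Proof of Theorem 1.*** If $\delta\|e^xGe^{-x}\|_\infty<1$, then the bound follows from

$$\|\pi_te^xu\|_2\le\delta\|e^xGe^{-x}\|_\infty\|\pi_te^xu\|_2+\|\pi_te^xd\|_2.$$

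Suppose $\delta\gamma^\star>1$. Let $\mathcal Q$ be the closure of the set of vectors $(\delta^2\|(Gu)_k\|_2^2-\|u_k\|_2^2)_k$ with $\|u\|_2=1$. It is compact. It is also convex [10]: add $\sqrt c$ times one input to $\sqrt{1-c}$ times a delayed copy of another, and let the delay tend to infinity. If $\mathcal Q$ missed the non-negative orthant, some non-negative vector would have negative inner product with all of $\mathcal Q$. By compactness, this vector could be taken positive, say $(e^{2x_k})_k$. That gives $\delta\|e^xGe^{-x}\|_\infty\le1$, a contradiction.

Hence, for each $\kappa>0$, there is a unit input $u$ of compact support such that $v=Gu$ satisfies $\|u_k\|_2\le\delta\|v_k\|_2+\kappa$ for all $k$. Since $v$ decays exponentially, there is a period $t_0$ with $u$ supported in $[0,t_0)$, for which the norms of $v$ on all later periods sum to at most $\kappa$. Choose linear maps $F_k$ on $\mathbf L_2[0,t_0)$, of rank at most one and norm at most $\delta$, with $\|F_k\pi_{t_0}v_k-u_k\|_2\le(1+\delta)\kappa$.

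Let $\Delta_k$ apply $F_k$ to each period of its input, and emit the result in the next period. Then $\Delta\in\boldsymbol\Delta_\delta$. For the periodic extension $\tilde u$ of $u$, the signal $d:=\tilde u-\Delta(G\tilde u)$ has norm one on the first period, and norm $O(\kappa)$ on every later period. Since $\tilde u$ has norm one on every period, and $\kappa$ is arbitrary, no constant $c$ exists. ∎

***Proof of Lemma 1.*** Let $\beta:=\lceil c_0\log(n/\theta)\rceil$, with $c_0$ a sufficiently large absolute constant. Let $L_r:=(2\beta)^r$, and let $\bar r\le\beta$ be the least index with $L_{\bar r}\ge n$. For each level $r=0,\dots,\bar r$, a family $\mathcal C_r$ of non-negative functions on $\mathcal V$ is constructed. The functions sum to one, and at most $\beta$ of them are non-zero at any vertex. Each $\phi\in\mathcal C_r$ has a centre $o(\phi)$, and vanishes beyond distance $\beta L_r$ from it. Moreover,

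$$\sum_{\phi\in\mathcal C_r}|\phi(i)-\phi(j)|\le8\beta/L_r,\qquad\{i,j\}\in\mathcal E.\tag{20}$$

Take the vertex indicators for $\mathcal C_0$, and the constant one for $\mathcal C_{\bar r}$. At each intermediate level, make $\beta$ independent trials. In a trial, every vertex $o$ draws an exponential variable $t_o$ of mean one, and has *score* $t_o-\operatorname{dist}(o,i)/L_r$ at vertex $i$. Its *lead* at $i$ is this score minus the best score of any other vertex. The lead is $2/L_r$-Lipschitz in $i$. Set

$$\psi_o(i):=\min\{1,\max\{0,\operatorname{lead}_o(i)-1\}\}.$$

In one trial, at most one $\psi_o$ is non-zero at each vertex. Their total variation across an edge is thus at most $4/L_r$.

For every real $c$, $\Pr(t_o>c+2)\ge e^{-2}\Pr(t_o>c)$. Conditioning on the other draws, and summing over $o$, shows that some $\psi_o(i)$ equals one with probability at least $e^{-2}$. Abort if any draw exceeds $\beta$, or if at some level and vertex no trial gives the value one. This has probability at most $\beta n\big(\beta e^{-\beta}+(1-e^{-2})^\beta\big)\le\theta$.

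Otherwise, the sum of the functions $\psi_o$ over all trials of a level is at least one everywhere. Divide by this sum to obtain $\mathcal C_r$, with centres $o$. The normalization at most doubles the total variation, which gives (20). If $\psi_o(i)>0$, then the score of $o$ at $i$ is at least $t_i\ge0$, so $\operatorname{dist}(o,i)\le\beta L_r$.

The columns of $\Psi$ are of two kinds. For $r<\bar r$, $\phi\in\mathcal C_r$, and $\tilde\phi\in\mathcal C_{r+1}$ with $\phi\tilde\phi\ne0$, there is a column $4\beta L_{r+1}\phi\tilde\phi$, extended to each link by its value at the sender. There is also one unit column for each link. Let $|c|_\infty\le1$. Then $|b(\Psi c)_k|\le1$, and (20) gives

$$|a(\Psi c)_k|\le1+\sum_{r<\bar r}4\beta L_{r+1}\frac{16\beta}{L_r}\le129\beta^4=:A.$$

This is i). For ii), let $|\partial x|_\infty\le1$, and subtract a constant so that $x$ vanishes at the centre of the top level. Telescoping gives

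$$x_i=\sum_{r<\bar r}\ \sum_{\phi\in\mathcal C_r}\ \sum_{\tilde\phi\in\mathcal C_{r+1}}\big(x_{o(\phi)}-x_{o(\tilde\phi)}\big)\phi(i)\tilde\phi(i),\qquad i\in\mathcal V.$$

On $\mathcal V$, the vector $x$ is $2$-Lipschitz. Each coefficient of a non-zero product thus has modulus at most $2\beta(L_r+L_{r+1})\le4\beta L_{r+1}$. The unit columns supply the remaining differences $x_k-x_{k^-}$.

Finally, consider the cost. The rank of $o$ among the scores cannot worsen along a shortest path towards $o$. The two best scores at every vertex are therefore found by forwarding the two best for $\operatorname{diam}(\mathcal G)$ rounds. Sequentially, Dijkstra's algorithm with two labels per vertex takes $O(m\log(2m))$ operations. Each row of $\Psi$ has at most $\beta^3+1$ non-zero entries, which bounds the sequential cost of multiplication.

In any trial, the vertices at which $o$ has the best score are spanned by a tree rooted at $o$, of depth at most $\operatorname{diam}(\mathcal G)$. These trees are disjoint. Suppose $\phi(i)\tilde\phi(i)\ne0$ for consecutive intermediate levels $r$ and $r+1$. The lead of $o(\tilde\phi)$ at $i$ exceeds one, and $\operatorname{dist}(i,o(\phi))\le L_{r+1}/2$. Hence $o(\tilde\phi)$ has the best score at $o(\phi)$ in its trial. Each $\phi$ thus meets at most one $\tilde\phi$ from each trial of the next level. The top level has only one function, and columns from level zero are local. Multiplication by $\Psi$ or $\Psi'$ consequently takes at most $\beta^3$ broadcasts or summations over forests of disjoint trees, each in $O(\operatorname{diam}(\mathcal G))$ rounds. ∎

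## References

[1] S. Mariano and M. Cantoni, "Structured stability analysis of networked systems with uncertain links," in *Proc. European Control Conference*, pp. 1222–1227, 2024. arXiv:2403.14931.

[2] S. Mariano and M. Cantoni, "Neighbourhood conditions for network stability with link uncertainty," arXiv:2409.02350, 2024.

[3] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Automatic Control*, vol. 42, no. 6, 1997.

[4] I. Lestas and G. Vinnicombe, "Scalable decentralized robust stability certificates for networks of interconnected heterogeneous dynamical systems," *IEEE Trans. Automatic Control*, vol. 51, no. 10, 2006.

[5] R. Pates and G. Vinnicombe, "Scalable design of heterogeneous networks," *IEEE Trans. Automatic Control*, vol. 62, no. 5, 2017.

[6] M. S. Andersen, S. K. Pakazad, A. Hansson, and A. Rantzer, "Robust stability analysis of sparsely interconnected uncertain systems," *IEEE Trans. Automatic Control*, vol. 59, no. 8, 2014.

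[7] S. K. Pakazad, A. Hansson, M. S. Andersen, and A. Rantzer, "Distributed semidefinite programming with application to large-scale system analysis," arXiv:1504.07755, 2015.

[8] A. Rantzer, "Scalable control of positive systems," *European Journal of Control*, vol. 24, 2015.

[9] M. Colombino and R. S. Smith, "A convex characterization of robust stability for positive and positively dominated linear systems," *IEEE Trans. Automatic Control*, vol. 61, no. 7, 2016.

[10] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Mathematical Systems, Estimation, and Control*, vol. 3, no. 3, 1993.

[11] J. S. Shamma, "Robust stability with time-varying structured uncertainty," *IEEE Trans. Automatic Control*, vol. 39, no. 4, 1994.

[12] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian, "Structured semidefinite programming for recovering structured preconditioners," arXiv:2310.18265, 2023.

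[13] M. B. Cohen, A. Mądry, D. Tsipras, and A. Vladu, "Matrix scaling and balancing via box constrained Newton's method and interior point methods," in *Proc. FOCS*, 2017.

[14] R. S. Sezginer and M. L. Overton, "The largest singular value of $e^XA_0e^{-X}$ is convex on convex sets of commuting matrices," *IEEE Trans. Automatic Control*, vol. 35, no. 2, 1990.

[15] V. Rozhoň, C. Grunau, B. Haeupler, G. Zuzic, and J. Li, "Undirected $(1+\varepsilon)$-shortest paths via minor-aggregates: Near-optimal deterministic parallel and distributed algorithms," in *Proc. STOC*, 2022. arXiv:2204.05874.

[16] G. L. Miller, R. Peng, and S. C. Xu, "Parallel graph decompositions using random shifts," in *Proc. SPAA*, 2013.

[17] M. Elkin and O. Neiman, "Distributed strong diameter network decomposition," in *Proc. PODC*, 2016.

[18] J. Sherman, "Generalized preconditioning and undirected minimum-cost flow," in *Proc. SODA*, 2017.

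[19] M. Jaggi, "Revisiting Frank–Wolfe: Projection-free sparse convex optimization," in *Proc. ICML*, 2013.

[20] S. Arora and S. Kale, "A combinatorial, primal-dual approach to semidefinite programs," in *Proc. STOC*, 2007.

[21] J. Kuczyński and H. Woźniakowski, "Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start," *SIAM J. Matrix Analysis and Applications*, vol. 13, no. 4, 1992.

[22] J. C. Perdomo, J. Umenberger, and M. Simchowitz, "Stabilizing dynamical systems via policy gradient methods," in *Proc. NeurIPS*, 2021.
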